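# How Small Can the Exploration Bonus Be in Doubly Regularized Markov Decision Processes?

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly regularized Markov decision processes (MDPs) penalize both the policy and the adversary's change of dynamics. For a KL dynamics penalty of weight $\beta$ and horizon $H$, the regret guarantee of He et al. (2026) uses an exploration bonus of order $e^{H/\beta}$, while their implementations use no bonus. We determine what each bonus size costs their tabular algorithm under Shannon entropy regularization of weight $\eta$. With a bonus of order $e^{\theta H/(2\beta)}$, the worst-case regret is

$$\exp\Big\{(1+o(1))\Big[\frac{\theta H}{\beta}+\frac{(1-\theta)_+H}{\min\{\beta,\eta\}}\Big]\Big\},$$

and no algorithm improves on the exponent $H/\beta$. These statements assume fixed $\theta$ and $\beta/\eta$, $(\ln H)^2\le H/\beta\le H^{1/4}$, at most $e^H$ episodes, and MDPs with random initial states whose size and visitation ratio are polynomial in $H$. For $\theta<1$, the matching upper bound uses a stronger visitation ratio than the original one; the lower bounds hold for both. The bonus can therefore be reduced to its square root. If $\eta<\beta$, any smaller $\theta$ increases the regret exponentially. If $\eta\ge\beta$ and the stronger ratio is bounded, the bonus can be removed without changing the exponent.

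## 1. Introduction

He et al. (2026) combine policy regularization with a penalty on transition shifts and propose Robust Soft Policy Value Iteration (RSPVI). In the tabular KL setting, its bonus at a pair visited $n$ times is of order $\beta e^{H/\beta}\sqrt{S/n}$. Their Theorem 5.4 bounds the regret by $e^{H/\beta}\sqrt K$ times polynomial factors, assuming a bounded visitation ratio. Their experiments run without a bonus and credit the soft policy with the exploration. This raises the question of how much of the bonus is needed.

The usual argument against Boltzmann exploration does not settle it. That argument relies on an unlucky sample that makes a good action look bad, and the KL penalty makes such luck rare. For a fixed sample size, the empirical mean of $e^{-V/\beta}$ is unbiased. By Markov's inequality, the robust backup of $V$ is underestimated by $t$ with probability at most $e^{-t/\beta}$. Such an error suppresses an action for about $e^{t/\eta}$ episodes. This heuristic predicts a cost of $e^{H/\eta-H/\beta}$, which is below the unavoidable cost $e^{H/\beta}$ whenever $\eta>\beta/2$.

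We show that the true threshold is $\eta=\beta$. Over many steps, the algorithm's own sampling decisions bias its estimates, and the two regularizers together let these biases accumulate.

Our contributions are the following.

- We prove polylogarithmic regret in $K$ for every bonus size, including zero, under the original visitation assumption. With the square root of the original exponential coefficient, $e^{H/\beta}\sqrt K$ improves to $e^{H/\beta}\ln^2K$, at the price of a factor $\beta/\eta$ and other polynomial factors.
- We construct two-action MDPs on which a smaller bonus leaves the algorithm with linear regret for exponentially many episodes. They satisfy the original assumption with a polynomial constant.
- For fixed $\beta/\eta$, $2\le H/\beta\le H^{1/4}$ and a strengthened visitation ratio, the upper and lower bounds agree at every bonus size up to polynomial factors.

**Notations** We write $[H]=\{1,\dots,H\}$, $t_+=\max\{t,0\}$, $t_-=(-t)_+$, $a\vee b=\max\{a,b\}$ and $Pf=\sum_sP(s)f(s)$. The numbers of states and actions are $S$ and $A$.

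## 2. Most Related Work

**Regularized Robust MDPs** Penalized robust MDPs are due to Yang et al. (2023) and Zhang et al. (2024). He et al. (2025) introduced the visitation ratio for online learning, and Gu et al. (2025) and He et al. (2026) added policy regularization. The guarantees in these three papers rely on optimism. Without policy regularization, the KL penalty gives the entropic risk objective. Fei et al. (2020) proved exponential lower bounds for that objective, and Theorem 5.3(b) adapts their rare-event construction. Essakine & Vernade (2026) removed an extra exponential factor in best-policy identification through sharper concentration. Our square-root bonus rests on a similar observation.

**Exploration with Soft Policies** Zhao et al. (2025) obtained logarithmic regret in non-robust KL-regularized RL by combining optimism with a second-order regret decomposition. We use a robust version of that decomposition. Wu et al. (2025) analyzed greedy sampling in KL-regularized contextual bandits, and Liu (2026) analyzed plug-in estimation with a generative model. Cesa-Bianchi et al. (2017) showed how unlucky samples defeat Boltzmann exploration in bandits. The bias caused by sampling until a success is classical (Haldane, 1945; see also Shin et al., 2019). To our knowledge, the trade-off curve below is new, as is the construction that makes a planner create and accumulate this bias.

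## 3. Preliminaries

**Doubly Regularized MDP** We consider finite state and action spaces, nominal kernels $P_h(\cdot|s,a)$ and deterministic rewards $r_h(s,a)\in[0,1]$. Each episode starts from an independent state $s_1\sim\xi$, where $\xi$ may be a point mass. Policies are Markov, and $\beta,\eta>0$. Define

$$\rho_P(V)=\min_{P'}\{P'V+\beta\,\mathrm{KL}(P'\|P)\}=-\beta\ln Pe^{-V/\beta}.$$

The minimizer is the tilted distribution $P^V\propto Pe^{-V/\beta}$. Direct calculation and Jensen's inequality give

$$\rho_P(V')-\rho_P(V)=-\beta\ln P^Ve^{-(V'-V)/\beta}\le P^V(V'-V).\tag{3.1}$$

**Dynamic Programming Principle** Let $u$ be the uniform distribution on actions. By He et al. (2026, Proposition 3.1), with $V^\pi_{H+1}=0$,

$$Q_h^\pi(s,a)=r_h(s,a)+\rho_{P_h(\cdot|s,a)}(V^\pi_{h+1}),\qquad V_h^\pi(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}Q_h^\pi(s,a)-\eta\,\mathrm{KL}(\pi_h(\cdot|s)\|u).$$

The optimal values satisfy $V_h^*(s)=\eta\ln\mathbb E_{a\sim u}e^{Q_h^*(s,a)/\eta}$. Our policy regularizer is negative Shannon entropy plus the constant $\eta\ln A$. The constant does not affect regret, and it makes $H-h+1$ a valid cap on values. We have $V_h^*\in[0,H-h+1]$ and $V_h^\pi\in[-\eta H\ln A,H]$.

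**Learning Goal** The learner runs $\pi^k$ in the nominal MDP in episode $k$. For $K\ge2$,

$$\mathrm{Regret}(K)=\sum_{k=1}^K\mathbb E_{s\sim\xi}\big[V_1^*(s)-V_1^{\pi^k}(s)\big].$$

## 4. Algorithm

We study tabular RSPVI with a bonus parameter $\Gamma\ge0$ and call it RSPVI($\Gamma$). Before each episode it makes the following updates for $h=H,\dots,1$, starting from $\widehat V_{H+1}=0$.

### 4.1. Q-function Estimation

Let $n=n_h(s,a)$ count earlier visits, let $\widehat P_h(\cdot|s,a)$ be the empirical kernel, and put $L=\ln(2S^2AHK^2)$. If $n=0$, set $\widehat Q_h(s,a)=H-h+1$. Otherwise set

$$\widehat Q_h(s,a)=\min\big\{r_h(s,a)+\rho_{\widehat P_h(\cdot|s,a)}(\widehat V_{h+1})+b,\ H-h+1\big\},\qquad b=2\beta\sqrt{\frac{\Gamma SL}{n}}.$$

The original bonus corresponds to $\Gamma=\Theta(e^{2H/\beta})$, and $\Gamma=0$ removes the bonus.

### 4.2. Policy Update

The value estimate and the executed policy are

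$$\widehat V_h(s)=\eta\ln\mathbb E_{a\sim u}e^{\widehat Q_h(s,a)/\eta},\qquad \pi_h(a|s)=A^{-1}e^{(\widehat Q_h(s,a)-\widehat V_h(s))/\eta}.$$

## 5. Theoretical Results

We first define the two visitation ratios, then give the upper and lower bounds.

**Definition 5.1** (Visitation ratios). Let $d_h^\pi$ be the law of $s_h$ under $\pi$ and the nominal kernels. For a sequence $V=(V_h)_h$, let $q_h^{\pi,V}$ be its law when each $P_t(\cdot|s,a)$ is tilted by $V_{t+1}$. With $0/0=0$, define

$$C_{vr}=\sup_{\pi,h,s}\frac{q_h^{\pi,V^\pi}(s)}{d_h^\pi(s)},\qquad \overline C=\sup_{\pi,V,h,s}\frac{q_h^{\pi,V}(s)}{d_h^\pi(s)},$$

where $V$ ranges over sequences with values in $[-\eta H\ln A,H]$.

He et al. (2026, Assumption 5.3) require $C_{vr}$ to be polynomial. Since $C_{vr}\le\overline C$, a bound on $\overline C$ is a stronger assumption. Throughout, we put

$$\Gamma_1=\Gamma\vee1,\qquad \Delta=(H-\beta\ln\Gamma_1)_+.$$

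The proof shows that, with high probability, the bonus prevents any underestimation larger than $\Delta$.

**Theorem 5.2** (Regret upper bounds). For all $\beta,\eta>0$ and $\Gamma\ge0$, RSPVI($\Gamma$) satisfies both

$$\mathbb E\,\mathrm{Regret}(K)\le 32\,\overline C\,\frac{\beta^2}{\eta}S^2AH^3L^2\cdot\Gamma_1e^{\Delta/\min\{\beta,\eta\}}+2H^2,\tag{5.1}$$

$$\mathbb E\,\mathrm{Regret}(K)\le 288\,C_{vr}\frac{\beta^2}{\eta}S^2AH^4L^2\cdot\Gamma_1e^{\Delta/\beta+\Delta/\eta}+2H^2.\tag{5.2}$$

At $\Gamma=0$, (5.2) confirms that soft policies eventually explore enough under the original assumption. The smaller exponent in (5.1) reflects a balance. An action with a low estimate is strongly suppressed, but few samples suffice to check a low estimate.

**Theorem 5.3** (Regret lower bounds). Fix $\kappa>0$. There are $c>0$ and $H_0$, depending only on $\kappa$, such that the following holds whenever $H\ge H_0$, $2\le H/\beta\le H^{1/4}$ and $\eta=\beta/\kappa$.

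(a) For every $\Gamma\ge0$, there are an MDP with $A=2$, $S\le H$, $\overline C\le H^3$, and a number of episodes

$$K\ge H^{-25\kappa-1}\,\Gamma_1e^{\Delta/\min\{\beta,\eta\}},$$

such that RSPVI($\Gamma$) has $\mathbb E\,\mathrm{Regret}(K)\ge c\beta K$.

(b) There is $K\ge e^{H/\beta}/H$ such that every algorithm has $\mathbb E\,\mathrm{Regret}(K)\ge c\beta K$ on some MDP with $S=3$, $A=2$ and $\overline C\le3$.

In both parts, $2\le K\le e^H\vee\Gamma$.

The main instance in (a) is a chain of blocks. In each block the agent pays an entropy cost to avoid bad actions, and the adversary pays an equal KL cost to keep the agent in the chain through a rare transition. The costs cancel, so entering the chain is a good action. However, the algorithm nearly stops sampling each rare transition once it has seen it. This biases the logarithm of each estimated probability upward by a constant. The costs then fail to cancel in the empirical model, and the good action appears to lose almost all the reward.

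**Corollary 5.4** (Exact exponent). Fix $\theta\ge0$ and $\beta/\eta$. Let $H\to\infty$ with $(\ln H)^2\le H/\beta\le H^{1/4}$. Let $W$ be the supremum of the expected regret of RSPVI($e^{\theta H/\beta}$) over $2\le K\le e^H$ and all MDPs with $S,A,\overline C\le H^3$. Then

$$\frac{\ln W}{H/\beta}\longrightarrow\theta+(1-\theta)_+\max\{1,\beta/\eta\}.$$

The limit for $\Gamma=0$ equals that for $\theta=0$. For any algorithm, the corresponding lower limit is at least $1$.

The resulting values of $\ln W$, to leading order, are as follows.

| Bonus | $\eta<\beta$ | $\eta\ge\beta$ |
|---|---|---|
| None | $H/\eta$ | $H/\beta$ |
| Square root ($\theta=1$) | $H/\beta$ | $H/\beta$ |
| Original ($\theta=2$) | $2H/\beta$ | $2H/\beta$ |

If only $C_{vr}\le H^3$ is assumed, the lower bounds are unchanged and (5.2) matches them for $\theta\ge1$. Under the original assumption, therefore, $\theta=1$ attains the minimax exponent, and it is the only value of $\theta$ that does so when $\eta<\beta$.

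## 6. Conclusion

In the regime of Corollary 5.4, the exponential coefficient in the bonus of RSPVI can be reduced to its square root. It can be reduced further at no cost in the exponent exactly when $\eta\ge\beta$. For $\theta<1$ under a bound on $C_{vr}$ alone, our bounds leave a gap between the maximum and the sum of $\Delta/\beta$ and $\Delta/\eta$. We have not optimized polynomial factors, and we do not treat other regularizers or function approximation.

## A. Proofs of the Upper Bounds

In all proofs, each triple $(h,s,a)$ has its own i.i.d. sequence of next states, drawn in advance. Its $n$-th visit uses the $n$-th entry.

### A.1. Proof of the Main Result

By Lemma C.1 and a union bound, the following event $\mathcal E$ has probability at least $1-1/K$: for all $(h,s,a,s')$ and all sample sizes $n\in[K]$,

$$\Big|\sqrt{\widehat P_h(s'|s,a)}-\sqrt{P_h(s'|s,a)}\Big|\le\sqrt{L/n}.$$

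On $\mathcal E$, the triangle inequality in a weighted $\ell_2$ norm gives, simultaneously for all $f$ with values in $[0,1]$,

$$\Big|\sqrt{\widehat Pf}-\sqrt{Pf}\Big|\le\sqrt{SL/n}.\tag{A.1}$$

We work on $\mathcal E$ and fix an episode, with policy $\pi$. Define

$$\delta_h(s,a)=\widehat Q_h(s,a)-r_h(s,a)-\rho_{P_h(\cdot|s,a)}(\widehat V_{h+1}),\qquad \iota_h(s,a)=\frac{SL}{n_h(s,a)\vee1}.$$

Write $\mathbb E^V$ for expectation under $\pi$ and the nominal kernels tilted by $V$. Let

$$J_h^V(s,a)=\mathbb E^V\Big[\sum_{t\ge h}\iota_t(s_t,a_t)\,\Big|\,s_h=s,a_h=a\Big],$$

and let $I$ be the expectation of $\sum_t\iota_t(s_t,a_t)$ under $\pi$ and the nominal kernels. Finally, put $\psi(z)=e^z-1-z$ and $M_\lambda=\Gamma_1e^{\Delta/\lambda}$. For $\lambda\le\beta$ we have $M_\lambda\ge M_\beta=\Gamma\vee e^{H/\beta}$.

**Lemma A.1** (Error propagation). Let $Z_h(s)$ and $Z_h(s,a)$ be functions with $Z_{H+1}=0$. Let $V$ be any sequence of functions, and let $P^V$ denote $P_h(\cdot|s,a)$ tilted by $V_{h+1}$.

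(i) Let $0<\lambda\le\beta$. Suppose that for all $(h,s,a)$ we have $Z_h(s,a)\le H-\widehat Q_h(s,a)$ and

$$e^{Z_h(s)/\lambda}\le\mathbb E_\pi e^{Z_h(s,a)/\lambda},\qquad e^{(Z_h(s,a)+\delta_h(s,a))/\lambda}\le P^Ve^{Z_{h+1}/\lambda}.$$

Then $\lambda^2\psi(Z_h(s,a)_+/\lambda)\le8\beta^2HM_\lambda J^V_h(s,a)$.

(ii) Suppose that for all $(h,s,a)$ we have $Z_h(s)\ge\mathbb E_\pi Z_h(s,a)$ and $Z_h(s,a)+\delta_h(s,a)\ge P^VZ_{h+1}$. Then $Z_h(s,a)_-^2\le16\beta^2HM_\beta J_h^V(s,a)$.

**Lemma A.2** (Bellman residuals). At every triple, $\delta\le4\beta\sqrt{M_\beta\iota}$. If $\delta<0$, then

$$\widehat Q\ge\beta\ln\Gamma_1\qquad\text{and}\qquad1-e^{\delta/(2\beta)}\le\sqrt{\iota\,e^{\widehat Q/\beta}}.$$

*Proof of Theorem 5.2.* Put $Y=V^*-\widehat V$, $U=V^\pi-\widehat V$ and $D=V^*-V^\pi\ge0$, so that $Y=D+U$. With two arguments, these letters denote the corresponding differences of Q-functions. The policy update gives

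$$Y_h(s)=\eta\ln\mathbb E_\pi e^{Y_h(s,a)/\eta},\qquad U_h(s)=\mathbb E_\pi U_h(s,a).\tag{A.2}$$

From (3.1),

$$P^{V^*}Y_{h+1}\le Y_h(s,a)+\delta_h(s,a)\le P^{\widehat V}Y_{h+1},\tag{A.3}$$

$$U_h(s,a)+\delta_h(s,a)=\beta\ln P^{V^\pi}e^{U_{h+1}/\beta},\qquad D_h(s,a)\le P^{V^\pi}D_{h+1}.\tag{A.4}$$

**The bound with $\overline C$.** By (A.2) and $\ln t\le t-1$,

$$D_h(s)-\mathbb E_\pi D_h(s,a)=Y_h(s)-\mathbb E_\pi Y_h(s,a)\le\eta\,\mathbb E_\pi\psi(Y_h(s,a)/\eta).$$

Unrolling with (A.4) gives $\xi D_1\le\eta\sum_h\mathbb E^{V^\pi}\psi(Y_h(s_h,a_h)/\eta)$.

Let $\lambda=\min\{\beta,\eta\}$. By (A.2), (A.3) and Jensen's inequality, $Y$ satisfies Lemma A.1(i) with $V=\widehat V$ and Lemma A.1(ii) with $V=V^*$. The power series of $\psi$, together with $\psi(z)\le z^2/2$ for $z\le0$, then gives

$$\eta^2\psi(Y/\eta)\le\lambda^2\psi(Y_+/\lambda)+Y_-^2/2\le8\beta^2HM_\lambda\big(J^{\widehat V}+J^{V^*}\big).$$

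Tilting by $V^\pi$ before step $h$, and by $\widehat V$ or $V^*$ afterwards, is allowed in the definition of $\overline C$. Hence

$$\xi D_1\le16\,\overline C\,\beta^2H^2M_\lambda I/\eta.\tag{A.5}$$

**The bound with $C_{vr}$.** By (A.2), (A.4) and Jensen's inequality, $U$ satisfies both parts of Lemma A.1 with $\lambda=\beta$ and $V=V^\pi$. Since $\psi(z)\ge z^2/2$ for $z\ge0$,

$$U_h(s,a)^2\le16\beta^2HM_\beta J_h^{V^\pi}(s,a).\tag{A.6}$$

Also $Y\le\Delta$ everywhere, by backward induction. If $\delta\ge0$, use (A.3). If $\delta<0$, use $Y\le H-\widehat Q$ and Lemma A.2.

Let $G=e^{\Delta/\eta}$. Define $F(t)=e^{t/\eta}-1$ for $t\le\Delta$, and continue $F$ along its tangent for $t>\Delta$. Then $F$ is convex and increasing, $F(t)\ge t/\eta$, and $F'$ is $(G/\eta^2)$-Lipschitz. For $t\ge0$,

$$0\le\eta F'(t)-1\le\min\{F(t),G\}\le\sqrt{GF(t)}.\tag{A.7}$$

Fix $(h,s)$, and use the subscripts $s$ and $a$ for state and state-action quantities. Since $Y\le\Delta$, (A.2) says $F(Y_s)=\mathbb E_\pi F(Y_a)$. Convexity and smoothness give

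$$F(D_s)+F'(D_s)U_s\le F(Y_s)\le\mathbb E_\pi\Big[F(D_a)+F'(D_a)U_a+\frac{GU_a^2}{2\eta^2}\Big].$$

Subtract $U_s/\eta=\mathbb E_\pi U_a/\eta$ from both ends. By (A.7), each remaining cross term is at most $\varepsilon F(D)+GU^2/(4\varepsilon\eta^2)$ in absolute value. Taking $\varepsilon=1/(2H+1)$ and using $U_s^2\le\mathbb E_\pi U_a^2$, we obtain

$$F(D_s)\le(1+1/H)\,\mathbb E_\pi F(D_a)+3HG\,\mathbb E_\pi U_a^2/\eta^2.$$

By (A.4) and Jensen's inequality, $F(D_a)\le P^{V^\pi}F(D_{h+1})$. Unrolling and applying (A.6) gives

$$\xi D_1\le\frac{9HG}{\eta}\sum_h\mathbb E^{V^\pi}U_h(s_h,a_h)^2\le144\,C_{vr}\beta^2H^3GM_\beta I/\eta.\tag{A.8}$$

**Summing over episodes.** For each triple, the realized values of $1/(n\vee1)$ sum to at most $2+\ln K\le2L$. The expected sum of $I$ over episodes is thus at most $2S^2AHL^2$.

Off $\mathcal E$, we use $\eta\,\mathrm{KL}(\pi_h(\cdot|s)\|u)=\mathbb E_\pi\widehat Q_h-\widehat V_h\le H$. This gives $V_1^\pi\ge-H^2$, so the complement of $\mathcal E$ contributes at most $2H^2$ to the expected regret. Summing (A.5) and (A.8) proves the theorem. $\square$

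### A.2. Proofs of the Technical Lemmas

*Proof of Lemma A.2.* If $n=0$, then $\iota\ge1$ and $0\le\delta\le H\le2\beta e^{H/(2\beta)}$. Otherwise let $f=e^{-\widehat V_{h+1}/\beta}$, which takes values in $[e^{-H/\beta},1]$. By (A.1),

$$\delta\le2\beta\ln\sqrt{Pf/\widehat Pf}+b\le2\beta\sqrt{\iota e^{H/\beta}}+2\beta\sqrt{\Gamma\iota}\le4\beta\sqrt{M_\beta\iota}.$$

Suppose $\delta<0$. Then the cap is inactive. With $t=b/(2\beta)=\sqrt{\Gamma\iota}$,

$$e^{\delta/(2\beta)}=e^t\sqrt{Pf/\widehat Pf}\ge1-\sqrt{\iota/\widehat Pf}\ge1-\sqrt{\iota e^{\widehat Q/\beta}}.$$

It remains to bound $\widehat Q$ from below, which is trivial if $\Gamma\le1$. For $\Gamma>1$, the inequality $\delta<0$ and (A.1) give $(1-e^{-t})\sqrt{\widehat Pf}<\sqrt\iota$. Therefore

$$e^{-\widehat Q/(2\beta)}\le e^{-t}\sqrt{\widehat Pf}<\frac{\sqrt\iota}{e^t-1}\le\Gamma^{-1/2}.\qquad\square$$

*Proof of Lemma A.1.* (i) Put $X=e^{Z/\lambda}$ and fix $0<\varepsilon\le1/(2H)$. At any triple,

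$$X-P^VX_{h+1}\le X(1-e^{\delta/\lambda}).$$

The right side is nonpositive if $\delta\ge0$. If $\delta<0$, then $\beta\ln\Gamma_1\le\widehat Q\le H$ by Lemma A.2. Since $\lambda\le\beta$,

$$Xe^{\widehat Q/\beta}\le e^{(H-\widehat Q)/\lambda+\widehat Q/\beta}\le M_\lambda.$$

Bernoulli's inequality, Lemma A.2 and the AM-GM inequality then give

$$X(1-e^{\delta/\lambda})\le\frac{2\beta}{\lambda}X\sqrt{\iota e^{\widehat Q/\beta}}\le\varepsilon X+\frac{\beta^2M_\lambda\iota}{\lambda^2\varepsilon}.$$

Let $B=(\beta/\lambda)^2M_\lambda J_h^V(s,a)$. Unrolling yields

$$X_h(s,a)\le(1-\varepsilon)^{-H}(1+B/\varepsilon)\le1+2H\varepsilon+2B/\varepsilon.$$

For $X\ge1$ we have $\psi(\ln X)\le\min\{(X-1)^2/2,\,X-1\}$. If $4HB\le1$, take $\varepsilon=\sqrt{B/H}$ and use the first bound. Otherwise take $\varepsilon=1/(2H)$ and use the second. Both give $\psi(\ln X)\le8HB$.

(ii) Unrolling gives $-Z_h(s,a)\le\mathbb E^V[\sum_{t\ge h}\delta_t\mid s,a]$. Apply the first bound of Lemma A.2 and the Cauchy-Schwarz inequality. $\square$

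## B. Proofs of the Lower Bounds

Throughout, $H$ is sufficiently large in terms of $\kappa$. Asymptotic notation refers to $H\to\infty$ and is uniform in $\beta$ and $\Gamma$.

### B.1. The Hard Instance

This construction is used when

$$\kappa\ge1\qquad\text{and}\qquad\Delta\ge25\beta\ln H.\tag{B.1}$$

**Parameters** Set

$$T=\lceil H^{1/3}\rceil,\quad m=\lceil\kappa\log_2(\Gamma_1H^{12})\rceil,\quad p=2^{-m/\kappa},\quad N=\lceil H/p\rceil,$$

$$R=H-Tm-2,\quad R'=R-\eta\ln H,\quad B_1=4\beta\ln H,\quad B_2=\beta\ln(\Gamma_1H^{19}).$$

Then

$$\Gamma_1H^{12}\le1/p\le2\Gamma_1H^{12},\qquad m\eta\ln2=\beta\ln(1/p).\tag{B.2}$$

Since $\Gamma_1\le e^{H/\beta}$, we have $Tm=O(H^{7/12})$, whereas $\eta\ge H^{3/4}/\kappa$. Thus $R\ge H-\eta$. Together with (B.1), this gives

$$B_1+m\eta\ln2\le B_2\le R'.\tag{B.3}$$

**States and Rewards** The states are a root $o$, gates $g_1,\dots,g_T$, chain states $c_1,\dots,c_{Tm}$, and four absorbing states $z_v$ with $v\in\{0,B_1,B_2,R\}$. The actions are $1$ and $2$. Every reward is $1$, except that $z_v$ pays $1-v/R$ in each of the last $R$ steps. The initial law puts mass $1/2$ on $o$ and $1/8$ on each absorbing state.

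The chain consists of $T$ blocks. Block $j$ has *head* $c_{(j-1)m+1}$ and *tail* $c_{jm}$. We put $c_{Tm+1}=z_0$.

**Transitions**

- At the root, at step 1, action 2 leads to $z_{B_2}$. Action 1 leads to each gate with probability $1/(2T)$, to each chain state with probability $H^{-3}$, and otherwise to $z_0$.
- At $g_j$, at step 2, action 1 leads to the head of block $j$, and action 2 leads to $z_0$.
- At $c_i$, both actions stay in place before step $i+2$. At step $i+2$, action 2 leads to $z_R$, and action 1 behaves as follows.
  - At a head, it leads to $c_{i+1}$ with probability $p$, and otherwise to $z_0$.
  - At a tail, it leads to $z_{B_1}$ with probability $0.01$, and otherwise to $c_{i+1}$.
  - Elsewhere, it leads to $c_{i+1}$.

Call $(h,s)$ *live* if it is the root at step 1, a gate at step 2, $c_i$ at a step in $\{2,\dots,i+2\}$, or an absorbing state. Other pairs are unreachable, and we send them to $z_0$.

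The random action at the head of block $j$ is the *$j$-th risky action*, and its outcome of probability $p$ is a *success*. A *trial* is an episode that takes action 1 at the root.

Finally, set

$$\varrho=H^{24\kappa}e^{-\Delta/\eta}\le1/H,\qquad K=\lfloor N/(8\varrho)\rfloor.$$

Then $\ln K=O(H^{1/4})$, so $S\le H$ and $L\le H$. The only property of the bonus that we use is

$$0\le b\le2\beta H\sqrt{\Gamma_1/n}.\tag{B.4}$$

For the analysis, let the algorithm continue beyond episode $K$ with the same rule. Every action has probability at least $e^{-H/\eta}/2$, so there are almost surely infinitely many trials.

**Lemma B.1** (True model). The instance satisfies $\overline C\le H^3$ and $Q_1^*(o,1)-Q_1^*(o,2)\ge\beta\ln H$.

**Lemma B.2** (Suppression). With probability $1-o(1)$, at least $N/2$ of the trials numbered $N+1,\dots,2N$ occur in episodes with $\pi_1(1|o)\le\varrho$.

### B.2. Proofs of the Main Results

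*Proof of Theorem 5.3(b).* Use a root and two absorbing states with per-step rewards $1$ and $0$. The initial law is uniform, so $\overline C\le3$. Let $p_0=1/(e^{(H-1)/\beta}-1)$. Both root actions have reward $1$. They lead to the zero-reward state with probabilities $(p_0,2p_0)$ in one instance and $(2p_0,p_0)$ in the other, and otherwise to the unit-reward state.

The gap between the two optimal Q-values is $w=\beta\ln(3/2)$, with opposite signs in the two instances. For any policy, its two suboptimalities at the root therefore sum to at least $2\eta\ln\cosh(w/(2\eta))$.

Take $K=\lfloor1/(2p_0)\rfloor\ge e^{H/\beta}/H$. The two runs can be coupled to coincide with probability at least $1-p_0K\ge1/2$. One instance thus has expected regret at least $(K/6)\eta\ln\cosh(w/(2\eta))\ge c\beta K$. $\square$

*Proof of Theorem 5.3(a).* First suppose that (B.1) fails. Then

$$\Gamma_1e^{\Delta/\min\{\beta,\eta\}}\le H^{25\kappa}\big(\Gamma\vee e^{H/\beta}\big).$$

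If $\Gamma\le e^{H/\beta}$, part (b) suffices. Otherwise use the same three states, start at the root, and let the two actions lead deterministically to different absorbing states. Here $\overline C=1$. Take $K=\lceil\Gamma\beta^2/H^2\rceil\ge\Gamma/H$. During these episodes every bonus at the root is at least $H$, so the policy there is uniform. Each episode costs at least $\eta\ln\cosh((H-1)/(2\eta))\ge c\beta$.

Now suppose that (B.1) holds, and use the instance of Section B.1. By (B.2),

$$K\ge H^{-24\kappa}\Gamma_1e^{\Delta/\eta}\qquad\text{and}\qquad K\ge NH/16.$$

Among the first $K$ episodes, the expected number of trials made with $\pi_1(1|o)\le\varrho$ is at most $K\varrho\le N/8$. By Markov's inequality and Lemma B.2, these episodes contain at least $2N$ trials with probability at most $1/4+o(1)\le1/3$. The expected number of trials is therefore

$$\frac12\sum_{k\le K}\mathbb E\,\pi_1^k(1|o)\le2N+\frac K3\le\frac{3K}8.$$

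So action 2 has average probability at least $1/4$ at the root. We have $V_1^*(o)\ge Q_1^*(o,1)-\eta\ln2$ and $V_1^\pi(o)\le\mathbb E_\pi Q_1^*(o,a)$. Lemma B.1 now gives

$$\mathbb E\,\mathrm{Regret}(K)\ge\frac K2\Big(\frac{\beta\ln H}4-\eta\ln2\Big)\ge\beta K.\qquad\square$$

*Proof of Corollary 5.4.* On the stated class, $L=O(H)$. By (5.1) and Theorem 5.3(a),

$$\ln W=\ln\Gamma_1+\Delta/\min\{\beta,\eta\}+O(\ln H).$$

Substitute $\Delta=(1-\theta)_+H$ and use $\ln H=o(H/\beta)$. The last claim follows from Theorem 5.3(b). $\square$

### B.3. Proofs of the Technical Lemmas

The *loss* of a state or action at step $h$ is $H-h+1$ minus its value. An action with reward 1 and kernel $P$ has loss $\beta\ln Pe^{\ell/\beta}$, where $\ell$ is the loss at the next step. Hence, for every successor $s'$,

$$\text{loss of the action}\ \ge\ \ell(s')+\beta\ln P(s').\tag{B.5}$$

Consider optimal losses in our instance, or in any model obtained from it by reweighting the outcomes of its random transitions. The state $z_v$ has loss $v$ whenever it is entered, all losses lie in $[0,R]$, and waiting at a chain state does not change the loss. If action 1 at $(i+2,c_i)$ has loss $\ell$, then $c_i$ has loss

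$$\tau(\ell)=-\eta\ln\frac{e^{-\ell/\eta}+e^{-R/\eta}}2.$$

The function $\tau$ is increasing and satisfies

$$\ell\le\tau(\ell)\le\ell+\eta\ln2\quad(\ell\le R),\qquad \tau(\ell)\ge\ell+\eta\ln2-\eta/H\quad(\ell\le R').\tag{B.6}$$

*Proof of Lemma B.1.* Each absorbing state has nominal probability at least $1/8$ at every step. A live gate or chain state has nominal probability at least $H^{-3}\pi_1(1|o)/2$. Under any tilt, its probability is at most $\pi_1(1|o)/2$. The ratio at the root is 1. Hence $\overline C\le H^3$.

Let $y_j=e^{\ell/\beta}$, where $\ell$ is the optimal loss at the head of block $j$, and put $y_{T+1}=1$. By (B.6), every other state of block $j$ has

$$e^{\ell/\beta}\le2^{(m-1)/\kappa}(H^4+y_{j+1}).$$

Consequently,

$$y_j\le2^{1/\kappa}\big(1+p\,2^{(m-1)/\kappa}(H^4+y_{j+1})\big)\le2+H^4+y_{j+1}.$$

So $H^4+y_j\le H^5$ for all $j$. Every chain state and gate therefore has loss at most $\beta\ln(H^5/p)\le B_2-\beta\ln H$. The same bound holds for action 1 at the root, while action 2 has loss $B_2$. $\square$

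*Proof of Lemma B.2.*

**Step 1: Removing the bonus.** Let $n_0=\lceil\Gamma_1H^4\rceil$. Call an action at $(h,s)$ *scarce* if its count is below $n_0$. Call an episode *settled* if, at every live $(h,s)$ other than the root, the policy gives scarce actions total probability at most $H^{-2}$.

Define a *reference model* for the episode by using the true kernel at scarce actions and the empirical kernel elsewhere. Denote its optimal values by $\widetilde V$ and $\widetilde Q$. We claim that in a settled episode,

$$\widehat Q_h(s,a)\le\widetilde Q_h(s,a)+3\beta\quad\text{for every non-scarce action at a live }(h,s).\tag{B.7}$$

Indeed, suppose $\widehat V_{h+1}\le\widetilde V_{h+1}+t$ on live states. By (B.4), non-scarce actions satisfy $\widehat Q_h\le\widetilde Q_h+t+2\beta/H$. At a live state other than the root, summing their policy probabilities gives

$$1-H^{-2}\le\exp\big\{\big(\widetilde V_h(s)+t+2\beta/H-\widehat V_h(s)\big)/\eta\big\}.$$

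Since $\eta\le\beta$, we get $\widehat V_h\le\widetilde V_h+t+3\beta/H$. Backward induction proves (B.7).

**Step 2: A good event.** Let $G_j$ be the index of the first success in the outcome sequence of the $j$-th risky action. Call a trial among the first $2N$ *exceptional* if at least one of the following holds:

- its episode is unsettled;
- it moves from the root directly to a chain state;
- it takes action 1 at a gate where that action has probability at most $H^{-2}$;
- it contains the first success of some risky action.

Each of the following four events has probability $1-o(1)$.

*(E1) At every tail, for all $n\ge n_0$, the frequency of $z_{B_1}$ among the first $n$ outcomes of the random action lies in $[0.005,0.02]$. For action 1 at the root and all $n\ge N$, every chain state has frequency at least $H^{-3}/2$.*

This follows by summing the bound of Lemma C.1 over $n$ and over states, since $n_0\ge H^4$ and $N\ge H^{13}$.

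*(E2) All $G_j\ge n_0$, and $\prod_{j}(pG_j+10^{-4})\le0.9^T$.*

The first claim fails with probability at most $Tpn_0=o(1)$. For the second, $pG_j$ is stochastically dominated by $p$ plus a standard exponential variable. Hence

$$\mathbb E\sqrt{pG_j+10^{-4}}\le\frac{\sqrt\pi}{2}+\sqrt{p+10^{-4}}\le0.9,$$

where $\sqrt\pi/2=0.8862\ldots$ is the mean of the square root of that variable. The $G_j$ are independent. Markov's inequality, applied to the square root of the product, bounds the failure probability by $0.9^{T/2}$.

*(E3) Every risky action succeeds during the first $N$ trials.*

The estimated loss of $z_0$ is always zero. Until its first success, the $j$-th risky action thus has estimated loss zero. It has probability at least $1/2$ at its head, and the head has estimated loss at most $\eta\ln2$, including at the waiting steps. Action 1 at $g_j$ then has probability at least $1/3$. Each such trial therefore produces a success with conditional probability at least $p/(12T)$. The failure probability is at most $Te^{-H/(12T)}=o(1)$.

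*(E4) At most $10^{-4}/p$ trials are exceptional.*

Scarce actions are taken at most $2SHn_0\le4\Gamma_1H^6$ times in total. If an episode is unsettled at an absorbing state, it takes a scarce action with conditional probability at least $H^{-2}/8$. If it is unsettled at a gate or chain state, then, given that it is a trial, it does so with probability at least $H^{-5}$. The expected number of unsettled trials is thus at most

$$4\Gamma_1H^6(8H^2+H^5)\le8/(Hp).$$

The second and third kinds each have expected number at most $2N/H^2\le4/(Hp)$. There are at most $T\le1/(Hp)$ of the fourth kind. Markov's inequality gives (E4).

From now on we assume (E1)–(E4), and we consider the estimates held at the start of one of the first $2N$ trials.

**Step 3: A success closes the gate.** Suppose that the episode is settled and the $j$-th risky action has already succeeded. We show that $\pi_2(1|g_j)\le H^{-2}$. If action 1 at $g_j$ is scarce, this holds by the definition of settled. Assume it is not.

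In the reference model, the risky action has success probability

$$\widetilde p_j\ge\min\{p,1/(2N)\}\ge p/(4H).$$

By (E1) and (B.5), action 1 at the tail of the block has loss at least $B_1-\beta\ln200$. Apply $\tau$ to this lower bound $m-1$ times. By (B.3), the iterates stay below $R'$. Using (B.6), (B.5) and (B.2), the reference loss of the head is at least

$$B_1-\beta\ln200+(m-1)(\eta\ln2-\eta/H)+\beta\ln\frac{p}{4H}\ \ge\ 3\beta\ln H-9\beta.$$

By (B.7), action 1 at $g_j$ has estimated loss at least $2\beta\ln H$. Action 2 has estimated loss zero. Since $\eta\le\beta$, the claim follows.

**Step 4: Few samples follow the first success.** Consider a trial that takes the $j$-th risky action after its first success. We show that it is exceptional. This is immediate if it entered the chain directly from the root. Otherwise it entered through a gate $g_i$ with $i\le j$.

If the $i$-th risky action had already succeeded, Step 3 shows that the trial is of the first or third kind. If not, then $i<j$, and reaching block $j$ required the first success of the $i$-th risky action.

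By (E4), the count $n_j$ of the $j$-th risky action therefore satisfies

$$n_j\le G_j+10^{-4}/p.\tag{B.8}$$

**Step 5: The errors accumulate.** Consider a trial numbered in $\{N+1,\dots,2N\}$. By (E2) and (E3), every risky action is non-scarce and has succeeded. By (B.8),

$$\widetilde p_j\ge\frac1{n_j}\ge\frac{p}{pG_j+10^{-4}}.$$

Suppose that every chain state has reference loss at most $R'$. Since $\ell\le\tau(\ell)$, the last inequality of (B.6) then applies along the whole chain. Combining it with (B.5), (B.2), (E1) and (E2), the loss of $c_1$ is at least

$$\sum_{j=1}^T\Big(m\eta\ln2-\frac{m\eta}{H}+\beta\ln\widetilde p_j+\beta\ln0.98\Big)\ \ge\ \beta T\ln\frac{0.98}{0.9}-\eta.$$

This exceeds $H$ because $\beta T\ge H^{13/12}$, a contradiction. Some chain state therefore has reference loss above $R'$.

Now suppose the trial is settled. Action 1 at the root is non-scarce, since its count is at least $N$. By (E1), (B.5) and (B.7), its estimated loss is at least

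$$R'+\beta\ln(H^{-3}/2)-3\beta\ge H-5\beta\ln H.$$

All transitions from action 2 onward are deterministic and the bonus is nonnegative, so action 2 has estimated loss at most $B_2$. Hence

$$\pi_1(1|o)\le\exp\{-(H-5\beta\ln H-B_2)/\eta\}=\varrho.$$

By (E4), at least $N-10^{-4}/p\ge N/2$ of these trials are settled. $\square$

## C. Auxiliary Lemma

**Lemma C.1.** Let $\widehat q$ be the mean of $n$ independent Bernoulli($q$) variables. For every $t>0$,

$$\mathbb P\big(|\sqrt{\widehat q}-\sqrt q|\ge t\big)\le2e^{-nt^2}.$$

*Proof.* By Hoeffding (1963, Theorem 1), each tail beyond a point $a$ has probability at most $\exp\{-n\,\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(q))\}$. The KL divergence dominates the squared Hellinger distance, so it is at least $(\sqrt a-\sqrt q)^2$. $\square$
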